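\documentclass[12pt,onecolumn,draftcls,journal,letterpaper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pp}{\mathfrak{p}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{lemmaA}{Lemma A}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{On the reachability and observability of grid graphs\\ with sides not divisible by three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Laplacian consensus on the $m\times n$ grid graph, assuming that $mn$ is not divisible by $3$ or that one side is coprime to $210$. Under this assumption we determine every set of nodes from which the network is reachable (observable). The criterion consists of congruences on the node labels and a connectivity test on a signed graph with $GCD(m,n)$ vertices. It contains the criterion of Parlangeli and Notarstefano for paths, and it covers grids with eigenvalues of arbitrarily large multiplicity. Two consequences are: (i) if both sides are powers of two, each at least $8$, the connectivity test alone decides reachability, and (ii) for a square grid of prime side $p\geq5$, it suffices to add one polynomial test modulo $p$.
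\end{abstract}

\section{Introduction}

In a network running a consensus algorithm, usually only a few nodes can be actuated or measured. One then needs to know which sets of nodes allow the whole state to be steered (reachability) or reconstructed (observability). We study this question for two-dimensional grid graphs.

Earlier work falls into two groups. The first concerns general graphs. The problem was posed by Tanner \cite{Tanner}, and obstructions due to symmetries and equitable partitions were found in \cite{Rahmani}. Cartesian products are studied in \cite{Chapman}. For general linear systems, finding a smallest set of control nodes is NP-hard \cite{Olshevsky}.

The second group seeks complete answers for specific graphs. Parlangeli and Notarstefano \cite{PN} described the reachable sets of a path with $m$ nodes. In an equivalent form, their theorem says that a nonempty set of nodes fails exactly when some odd prime factor of $m$ divides $2i-1$ for every node $i$ of the set. They proposed the extension to grids as a further problem. In \cite{NP} they obtained arithmetic rules for grids with simple spectrum, which requires coprime sides. For multiple eigenvalues, the conditions in \cite{NP} rely on eigenvector symmetries and on the evaluation of polynomials. Li, Zhang, Liu, Zou and Hu \cite{Li} found the least number of control nodes for every two-dimensional grid, together with one set attaining it. To our knowledge, no arithmetic rule for an arbitrary set of nodes was known when the sides have a common factor.

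This paper makes two contributions. First, we give such a rule for every \emph{admissible} grid, meaning that
\begin{equation}\label{eq:adm}
3\nmid mn,\qquad\text{or one of $m,n$ is coprime to $210$.}
\end{equation}
All paths are admissible, and so are all square grids whose side is not a multiple of $3$. The rule (Theorem~\ref{thm:main}) consists of a divisibility test, a connectivity test on a signed graph, and a congruence test on pairs of nodes. For admissible grids, the last test can be dropped if $GCD(m,n)=2^k\geq8$, and it reduces to one polynomial test if $GCD(m,n)$ is a prime $p\ge5$.

Second, we prove two results on double eigenvalues, on which the rule rests. Such an eigenvalue is unreachable when certain trigonometric determinants vanish, and the difficulty is to exclude accidental vanishing. Proposition~\ref{prop:four} shows that a nonzero product of four sines of rational angles with denominators coprime to $6$ determines its factors up to sign and order. For the remaining double eigenvalues of an admissible grid, Proposition~\ref{prop:rigid} shows that a set of nodes on which an accident occurs already fails the connectivity test. We do not treat grids that violate \eqref{eq:adm}, and the rule can fail for them (Remark~\ref{rmk:scope}).

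Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:spectral} describes the eigenspaces of the grid and the identities among their components. Section~\ref{sec:main} contains the main theorem, its corollaries and examples. The Appendix proves Proposition~\ref{prop:four}.

\paragraph*{Notation}
We write $\ii$ for the imaginary unit and $\zeta_M=e^{2\pi\ii/M}$. A \emph{rational angle} is a number $\theta\in\pi\Q$. Its \emph{denominator} $D_\theta$ is that of $\theta/\pi$ in lowest terms, so $D_0=1$. We put $\Theta_n=\{\pi a/n \mid a=0,\dots,n-1\}$ and $c_\theta(x)=\cos(\theta x/2)$. Signs $\pm$ in different places are independent.

\section{Preliminaries and problem set-up}\label{sec:prelim}

\subsection{Grid graphs}
The $m\times n$ grid has nodes $(i,j)$, $1\le i\le m$, $1\le j\le n$, and edges between nodes at distance one. We denote its Laplacian by $L$ and put $g=GCD(m,n)$. We identify a node with its pair of odd \emph{labels} $(x,y)$, and we also use its diagonal coordinates $s,t$:
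\[
x=2i-1,\qquad y=2j-1,\qquad s=\frac{y+x}{2},\qquad t=\frac{y-x}{2}.
\]
The integers $s$ and $t$ have opposite parity. Every admissible grid has $3\nmid g$.

\subsection{Network reachability and observability}
Let $S$ be a set of nodes and let the columns of $B$ be the corresponding canonical basis vectors. The grid is \emph{reachable} from $S$ if the system $\dot z=-Lz+Bu$ is reachable. It is \emph{observable} from $S$ if $\dot z=-Lz$ with output $B^Tz$ is observable. Since $L$ is symmetric, the Popov--Belevitch--Hautus test takes the following form, as in \cite{PN}.

\begin{lemma}[PBH lemma]\label{lem:pbh}
The grid is reachable (observable) from $S$ if and only if no eigenvector of $L$ vanishes on $S$.
\end{lemma}

An eigenvalue with such an eigenvector is called \emph{unreachable (unobservable)}.

\subsection{Standard results on roots of unity}
A vanishing sum of roots of unity is \emph{minimal} if no nonempty proper subsum vanishes. The next lemma goes back to Mann \cite{Mann} and Conway and Jones \cite{CJ}. It can be read from Lemma~1 and Theorem~3 of the arXiv version of \cite{PR}.

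\begin{lemma}\label{lem:mann}
In a minimal vanishing sum of at most eight roots of unity, the ratio of any two terms is a $210$th root of unity. If no ratio has order divisible by $3$, the sum has $2$, $5$ or $7$ terms.
\end{lemma}

The following facts are in \cite[Chapters 2 and 4]{Wash}.

\begin{lemma}\label{lem:cyc}\leavevmode
\begin{enumerate}
\item Let $\xi\neq1$ be a root of unity and $\pp$ a prime ideal above $p$ in a cyclotomic field containing $\xi$. Then $1-\xi\in\pp$ if and only if the order of $\xi$ is a power of $p$.
\item If $M$ and $M'$ are coprime, then $\Q(\zeta_M)\cap\Q(\zeta_{M'})=\Q$.
\item If $\chi$ is an even primitive Dirichlet character modulo $M>1$, then $\sum_{k\in(\Z/M)^*}\chi(k)\log|1-\zeta_M^k|\neq0$.
\end{enumerate}
\end{lemma}

\section{Spectral properties of the Laplacian of a grid}\label{sec:spectral}

The vectors and numbers
\[
v_{\theta,\varphi}(x,y)=c_\theta(x)c_\varphi(y),\qquad
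\lambda_{\theta,\varphi}=4-2\cos\theta-2\cos\varphi,\qquad \theta\in\Theta_m,\ \varphi\in\Theta_n,
\]
form an eigenbasis of $L$ and the corresponding eigenvalues, see e.g.\ \cite{Li}.

The \emph{type} of a rational angle $\theta$ is the largest power of two dividing the order of $e^{\ii\theta}$. We call $\theta$ \emph{nodal} if it has type $2$, that is, if $\theta=\pi a/D_\theta$ with $a$ and $D_\theta$ odd. For odd $x,x'$ one checks directly that:
\begin{itemize}
\item[(F1)] $c_\theta(x)=0$ if and only if $\theta$ is nodal and $D_\theta\mid x$;
\item[(F2)] $|c_\theta(x)|=|c_\theta(x')|$ if and only if $x\equiv\pm x'\pmod{2D_\theta}$;
\item[(F3)] $|c_\theta(x)|=|c_\varphi(x')|$ if and only if $\theta x\equiv\pm\varphi x'\pmod{2\pi}$, and then $\theta$ and $\varphi$ have the same type.
\end{itemize}
Moreover $2|c_\theta(x)|=|1-\xi|$ for $\xi=-e^{\ii\theta x}$. The order of $\xi$ divides $D_\theta$ if $\theta$ is nodal, and it is even otherwise.

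We first record a special case of W{\l}odarski's classification \cite{Wl}, which was applied to grid multiplicities in \cite{Li}.

\begin{lemma}\label{lem:sum}
Let $\theta,\varphi,\theta',\varphi'$ be rational angles with $\cos\theta+\cos\varphi=\cos\theta'+\cos\varphi'$. Suppose that either (a) all four denominators are coprime to $3$, or (b) $\varphi,\varphi'\in[0,\pi)$ have denominators coprime to $210$. Then both sides vanish, or they have the same summands.
\end{lemma}

\begin{proof}
We must show that $\cos\theta,\cos\varphi,-\cos\theta',-\cos\varphi'$ cancel in pairs. The eight roots $e^{\pm\ii\theta}$, $e^{\pm\ii\varphi}$, $-e^{\pm\ii\theta'}$, $-e^{\pm\ii\varphi'}$ have sum zero. In case (a), Lemma~\ref{lem:mann} splits them into four opposite pairs, because no other sum of the numbers $2,5,7$ equals $8$. Their real parts are therefore symmetric about zero, which is the claim.

In case (b) we may assume $\varphi\ne\varphi'$. For a root of unity $\xi$, let $\xi^*$ be its component of order coprime to $210$. By Lemma~\ref{lem:mann}, the terms with a given $\xi^*$ have sum zero. Group the four signed cosines according to $\xi^*$ up to inversion, so that each group has sum zero. Neither $\cos\varphi$ nor $\cos\varphi'$ vanishes. If they lie in different groups, each group has two members and we are done. Otherwise $\cos\varphi'=\pm\cos\varphi$, so $\varphi'=\pi-\varphi$ and $\varphi\neq0$. The terms with the same component as $e^{\ii\varphi}$ are then two copies of $e^{\ii\varphi}$ and at most one term from each of $\theta,\theta'$. Both of the latter must equal $-e^{\ii\varphi}$, so $\cos\theta=-\cos\varphi$.
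\end{proof}

\begin{proposition}[Eigenspaces of an admissible grid]\label{prop:eig}
For an admissible grid the following holds.
\begin{enumerate}
\item The kernel of $L-4I$ has dimension $g-1$. It consists of the vectors
\begin{equation}\label{eq:wave}
(-1)^{(y-1)/2}\big(h(s)+h(t)\big),
\end{equation}
where $h:\Z\to\mathbb{R}$ is odd and $2g$-periodic. The vector determines $h$.
\item An eigenvalue $\lambda_{\theta,\varphi}\ne4$ is double if $\theta,\varphi$ are distinct elements of $\Theta_g$, with basis $v_{\theta,\varphi},v_{\varphi,\theta}$. Otherwise it is simple.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\lambda_{\theta,\varphi}=4$ exactly when $\varphi=\pi-\theta$ with $\theta\in\Theta_g\setminus\{0\}$. In that case $2v_{\theta,\varphi}=(-1)^{(y-1)/2}(\sin\theta s+\sin\theta t)$. The $g-1$ functions $u\mapsto\sin\theta u$ are a basis of the odd $2g$-periodic functions, which proves (i). Statement (ii) follows from Lemma~\ref{lem:sum} and $\Theta_m\cap\Theta_n=\Theta_g$.
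\end{proof}

We next compare products of eigenvector components. The case of two factors is contained in work of Myerson \cite{My}.

\begin{lemma}[Two factors]\label{lem:two}
Let $\alpha_1,\dots,\alpha_4$ be rational angles with denominators coprime to $3$. If $|\cos\alpha_1\cos\alpha_2|=|\cos\alpha_3\cos\alpha_4|\neq0$, then the two sides have the same factors, up to sign and order.
\end{lemma}

\begin{proof}
Adding $\pi$ to $\alpha_4$ if necessary, we have
\[
\cos(\alpha_1+\alpha_2)+\cos(\alpha_1-\alpha_2)=\cos(\alpha_3+\alpha_4)+\cos(\alpha_3-\alpha_4)\neq0.
\]
By Lemma~\ref{lem:sum} the summands agree. Multiplying them gives $\cos^2\alpha_1+\cos^2\alpha_2=\cos^2\alpha_3+\cos^2\alpha_4$. The two pairs of squares thus have the same sum and the same product.
\end{proof}

\begin{proposition}[Four factors]\label{prop:four}
Let $\xi_1,\dots,\xi_4,\eta_1,\dots,\eta_4$ be roots of unity, different from $1$ and of order coprime to $6$. If $\prod_k|1-\xi_k|=\prod_k|1-\eta_k|$, then $\eta_k=\xi_k^{\pm1}$ for all $k$ after reordering.
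\end{proposition}

The proof is in the Appendix.

\begin{remark}[Angles that are not nodal]
When $3\nmid g$, Proposition~\ref{prop:four} applies to the nonzero values $c_\theta(x)$ of nodal angles in $\Theta_g$. It does not extend to the other angles. For example, the products of $\cos(k\pi/17)$ over $k\in\{1,2,4,8\}$ and over $k\in\{3,5,6,7\}$ both equal $1/16$. These angles need the different argument of Section~\ref{sec:double}.
\end{remark}

\section{Reachability and observability of grid graphs}\label{sec:main}

\subsection{The eigenvalue four}
For an integer $u$ not divisible by $g$, write $u\equiv\epsilon(u)\langle u\rangle\pmod{2g}$ with $\epsilon(u)=\pm1$ and $1\le\langle u\rangle\le g-1$. If $g\mid u$, put $\langle u\rangle=0$ and $\epsilon(u)=1$.

The \emph{diagonal graph} $\Gamma(S)$ has vertices $0,\dots,g-1$. Each node of $S$ contributes one edge, which joins $\langle s\rangle$ to $\langle t\rangle$ and has sign $-\epsilon(s)\epsilon(t)$. A connected component is \emph{free} if it contains neither the vertex $0$ nor a cycle whose signs have product $-1$. Two parallel edges count as a cycle.

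The next lemma is the usual rank formula for signed graphs \cite{Za}. A related diagonal structure appears in \cite{TV} for the kernel of the adjacency matrix of a grid.

\begin{lemma}\label{lem:graph}
The vectors \eqref{eq:wave} that vanish on $S$ form a space whose dimension is the number of free components of $\Gamma(S)$.
\end{lemma}

\begin{proof}
The function $h$ is given by $h(0)=0$ and arbitrary values $h(1),\dots,h(g-1)$. Vanishing at a node means $h(\langle s\rangle)=-\epsilon(s)\epsilon(t)h(\langle t\rangle)$. Thus one value determines $h$ on a component, and it may be nonzero exactly when the component is free.
\end{proof}

\subsection{The double eigenvalues}\label{sec:double}
We now show that reachability of the eigenvalue $4$ restricts the other eigenvectors that can vanish on $S$.

\begin{proposition}[Rigidity of double eigenvalues]\label{prop:rigid}
Let $3\nmid g$ and suppose that $\Gamma(S)$ has no free component. Let $\theta,\varphi\in\Theta_g$ be distinct and not both nodal. If $\gamma>0$ and
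\begin{equation}\label{eq:gamma}
|c_\theta(x)c_\varphi(y)|=\gamma\,|c_\varphi(x)c_\theta(y)|\qquad\text{for all }(x,y)\in S,
\end{equation}
then $\gamma=1$.
\end{proposition}

\begin{proof}
Suppose that $\gamma\neq1$. Let $N$ and $\delta$ be the least common multiple and the greatest common divisor of $D_\theta$ and $D_\varphi$. Since $N\mid g$, Lemma~\ref{lem:graph} gives:
\begin{itemize}
\item[(P1)] No nonzero odd $2N$-periodic $h$ satisfies $h(s)+h(t)=0$ on all of $S$.
\item[(P2)] If $N\nmid u$, some node of $S$ has $s\equiv\pm u$ or $t\equiv\pm u\pmod{2N}$. At this node $y\equiv\pm x\pmod{2d}$ for every common divisor $d$ of $u$ and $N$.
\end{itemize}
Here (P2) is (P1) applied to a function supported on $\pm u$ modulo $2N$.

A \emph{class} is an odd residue modulo $2N$, taken up to sign. If $N$ is odd, the class of $N$ is called \emph{central}. For either parity of $N$ there are $\lfloor N/2\rfloor$ classes that are not central. Let $H$ be the space of odd functions with $h(u+N)=(-1)^{N+1}h(u)$. It has dimension $\lfloor N/2\rfloor$. Changing the sign of a label, or adding $2N$ to it, changes $h(s)+h(t)$ at most by a sign. Hence the equation that a node imposes on $H$ depends only on the classes of $x$ and $y$. The equation is void if $y=s+t$ is central.

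Call an odd integer $x$ \emph{regular} if $c_\theta(x)c_\varphi(x)\neq0$, and put
\[
R(x)=c_\theta(x)^2/c_\varphi(x)^2\in\Q(\zeta_{2N}).
\]
This depends only on the class of $x$. The automorphism $\zeta_{2N}\mapsto\zeta_{2N}^\ell$ sends it to $R(\ell x)>0$. One of $c_\theta,c_\varphi$ has no zeros, so by \eqref{eq:gamma} a node of $S$ has either two regular labels or none. In the first case $R(x)=\gamma^2R(y)$. Whenever two classes satisfy this equation, we call $x$ a \emph{partner} of $y$.

By Lemma~\ref{lem:two}, if $R(x)=R(x')\neq1$, then $x\equiv\pm x'$ modulo $2D_\theta$ and modulo $2D_\varphi$. Opposite signs force $\delta\mid x$. Therefore:
\begin{itemize}
\item[(P3)] If $R(x)=R(x')\ne1$, then $x$ and $x'$ are in the same class, provided that one of $D_\theta,D_\varphi$ divides the other or that $\delta\nmid x$. By (F3), the value $1$ occurs only if $\theta,\varphi$ have the same type.
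\end{itemize}

We also use the following count. Let $d>1$ be an odd divisor of $N$, or let $d=0$ with $N$ even.
\begin{itemize}
\item[(P4)] Suppose that the classes outside $d\Z$ are regular and that $R$ is injective on them. Then some node of $S$ has exactly one label in $d\Z$.
\end{itemize}
Indeed, the functions in $H$ that vanish on $d\Z$ form a space of dimension $(N-N/d)/2$, or $N/2$ if $d=0$. This is also the number of classes outside $d\Z$. A node with both labels in $d\Z$ imposes no equation on this space. Each class outside $d\Z$ has at most one partner outside $d\Z$, and the one with the largest or the smallest value of $R$ has none. If (P4) failed, there would be fewer equations than unknowns, against (P1).

\medskip
\noindent\emph{Case 1: $D_\theta=D_\varphi$ and the types agree.}
Neither angle is nodal, so all classes are regular. Write $\theta=\pi a/N$ and $\varphi=\pi b/N$. Let $\Lambda$ be the set of classes with $R(x)=1$, that is, with $2N\mid(a-b)x$ or $2N\mid(a+b)x$. It contains the central class, if there is one, and no class coprime to $N$. By (P3), $R$ is injective outside $\Lambda$.

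The values of $R$ on the classes coprime to $N$ are Galois conjugates. Their product is $1$, since $e^{\ii\theta}$ and $e^{\ii\varphi}$ have the same order. So $R$ attains both its maximum and its minimum outside $\Lambda$, and some non-central class has no partner. If no class had two partners, $S$ would impose fewer than $\lfloor N/2\rfloor$ equations on $H$, against (P1). Hence $|\Lambda|\geq2$, and there is a class $y_0$ with
\begin{equation}\label{eq:y0}
R(y_0)=\gamma^{-2}.
\end{equation}
It has $|\Lambda|$ partners, and every other class has at most one.

We claim that $N$ has at most two distinct odd prime factors. Let $p$ be one, and let $\pp$ be a prime ideal above it. Take the node given by (P2) for $u=N/p$. There $e^{\ii\theta y}$ and $e^{\pm\ii\theta x}$ differ by a $p$th root of unity, so $4c_\theta(x)^2\equiv4c_\theta(y)^2\pmod\pp$, and likewise for $\varphi$. None of these numbers lies in $\pp$, by Lemma~\ref{lem:cyc}(i). Thus $\gamma^2\equiv1\pmod\pp$. By \eqref{eq:y0}, the nonzero number
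\[
4c_\theta(y_0)^2-4c_\varphi(y_0)^2=e^{-\ii\theta y_0}\big(1-e^{\ii(\theta+\varphi)y_0}\big)\big(1-e^{\ii(\theta-\varphi)y_0}\big)
\]
lies in $\pp$. So one of the two roots $e^{\ii(\theta\pm\varphi)y_0}$ has order a positive power of $p$, which proves the claim. It follows that at least $\frac N2\cdot\frac45\cdot\frac67=\frac{12}{35}N$ classes are coprime to $N$.

Split the values of $R$ into maximal progressions $\rho,\gamma^2\rho,\gamma^4\rho,\dots$. The function
\[
r\mapsto\sum_\sigma\big(\log\sigma(\rho)+r\log\sigma(\gamma^2)\big)^2,
\]
summed over the automorphisms of $\Q(\zeta_{2N})$, is strictly convex. It takes equal values at indices $r$ for which the numbers $\gamma^{2r}\rho$ are conjugate. Hence a progression contains at most two conjugates, and there are at least $6N/35$ progressions.

On the other hand, $|\Lambda|\le 6N/35$. If $N$ is odd, then $a,b$ are even and $|\Lambda|=(A_++A_-)/2$, where $A_\pm=GCD(a\pm b,N)$. These are coprime proper divisors of $N$, and they are distinct because $|\Lambda|\ge2$. So $A_++A_-\le N/5+N/7$. If $N$ is even, only one of $a\pm b$ is divisible by $4$. Then $\Lambda$ consists of the classes divisible by a fixed odd divisor $d\geq5$ of $N$, and $|\Lambda|\le N/10$.

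Since $|\Lambda|\geq2$, the last value of each progression is taken at a non-central class, and this class has no partner. So $S$ imposes at most $\lfloor N/2\rfloor-|\Lambda|+(|\Lambda|-1)$ equations on $H$. This contradicts (P1).

\medskip
\noindent\emph{Case 2: one of $D_\theta,D_\varphi$ divides the other and the types differ.}
If one angle is nodal, let $d$ be its denominator. Otherwise $N$ is even, and we let $d=0$. The regular labels are exactly those outside $d\Z$, so no node of $S$ has exactly one label in $d\Z$. This contradicts (P3) and (P4).

\medskip
\noindent\emph{Case 3: all other pairs.}
Either neither denominator divides the other, or the types agree and the denominators differ. Put $k=D_\theta/\delta$ and $k'=D_\varphi/\delta$. These are coprime, are not divisible by $3$, and are both odd if the types agree. Exchanging the angles replaces $\gamma$ by $1/\gamma$. So we may assume that $\theta$ is the nodal angle if there is one, and that $k>k'$ otherwise. In both cases $\varphi$ is not nodal and $k\geq5$.

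A node of $S$ with regular labels and $y\equiv\pm x\pmod{2D_\varphi}$ satisfies
\begin{equation}\label{eq:x0}
|c_\theta(x)|=\gamma|c_\theta(y)|\neq0.
\end{equation}
By Lemma~\ref{lem:two} and $\gamma\neq1$, all such nodes have the same labels, up to signs, modulo $2D_\theta$. For every $u\in D_\varphi\Z\setminus N\Z$, the node given by (P2) is of this kind: if its labels were not regular, $D_\theta$ would divide $s$ and $t$, hence $u$. Fix one such node $(x_0,y_0)$, with diagonal coordinates $s_0,t_0$. Then every such $u$ is congruent to $\pm s_0$ or $\pm t_0$ modulo $D_\theta$. But $u$ runs through all $k-1$ nonzero multiples of $\delta$ modulo $D_\theta$. Hence
\[
k=5,\qquad \delta\mid s_0,t_0,\qquad\text{and so}\qquad\delta\mid x_0,y_0 .
\]
In particular $\delta$ is odd. Four possibilities remain.

\emph{(a) $\theta$ is not nodal and $k'=1$.} Then $N=D_\theta=5\delta$ and $D_\varphi=\delta$. The functions in $H$ supported on $\delta\Z$ form a space of dimension two. Only nodes with $y\equiv\pm x\pmod{2\delta}$ constrain it, and they all give the same equation. This contradicts (P1).

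\emph{(b) $\theta$ is not nodal and $k'>1$.} Then $k'\in\{2,4\}$, so the types differ. The node given by (P2) for $u=D_\theta$ satisfies $|c_\varphi(y)|=\gamma|c_\varphi(x)|$. Hence $|c_\theta(x_0)c_\varphi(x)|=|c_\theta(y_0)c_\varphi(y)|\neq0$. By Lemma~\ref{lem:two}, $|c_\theta(x_0)|$ equals $|c_\theta(y_0)|$ or $|c_\varphi(y)|$. The first is excluded by \eqref{eq:x0} and the second by (F3).

\emph{(c) $\theta$ is nodal and $\delta=1$.} Then $D_\theta=5$, and the two nonzero values of $c_\theta^2$ have ratio $\tau=(3+\sqrt5)/2$. So $\gamma^2=\tau^{\pm1}$. At a node of $S$ with regular labels, \eqref{eq:gamma} shows that $c_\varphi(x)^2/c_\varphi(y)^2$ is a power of $\tau$. It lies in $\Q(\zeta_5)\cap\Q(\zeta_{2D_\varphi})=\Q$, so it equals $1$. Thus every node of $S$ is congruent modulo $10$ to $(\pm x_0,\pm y_0)$ or to $(5,5)$. These nodes impose at most one equation on the two-dimensional space of odd $5$-periodic functions, against (P1).

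\emph{(d) $\theta$ is nodal and $\delta>1$.} By (P3) and (P4) with $d=\delta$, some node of $S$ has one label $w\notin\delta\Z$ and the other label $w'\in\delta\Z$. Both are regular. The numbers $R(w')$ and $\gamma^2=c_\theta(x_0)^2/c_\theta(y_0)^2$ lie in $\Q(\zeta_{2N/\delta})$, and hence so does $R(w)$. Therefore $R(\ell w)=R(w)$ for every $\ell$ coprime to $2N$ with $\ell\equiv1\pmod{2N/\delta}$. By (P3), $\ell w\equiv\pm w\pmod{2N}$. However, some prime $p\geq5$ divides $\delta$ to a higher power than it divides $w$. As $\ell$ varies, $\ell w$ takes at least $p-1\geq4$ values modulo the power of $p$ in $N$. This contradiction completes the proof.
\end{proof}

\subsection{Characterization of the reachable (observable) sets}
Let $P_m$ consist of $0$ and the odd prime factors of $m$. The number $0$ divides no label.

Given integers $0\le a<b<g$ and nodes $(x,y)$, $(x',y')$, form the two lists
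\begin{equation}\label{eq:lists}
(ax,\ by,\ bx',\ ay')\qquad\text{and}\qquad(bx,\ ay,\ ax',\ by').
\end{equation}
We call the nodes \emph{$(a,b)$-twins} in either of the following cases:
\begin{itemize}
\item each list has an entry congruent to $g$ modulo $2g$;
\item the lists can be ordered as $(u_k)$ and $(w_k)$ so that $u_k=\pm w_k+2g\ell_k$, with integers $\ell_k$ whose sum is even.
\end{itemize}

\begin{theorem}[Grid reachability and observability]\label{thm:main}
Suppose that $3\nmid mn$ or that one of $m,n$ is coprime to $210$. The $m\times n$ grid is reachable (observable) from $S$ if and only if all of the following hold:
\begin{enumerate}
\item for all $p\in P_m$ and $q\in P_n$, some node of $S$ has $p\nmid x$ and $q\nmid y$;
\item the diagonal graph $\Gamma(S)$ has no free component;
\item for all $0\le a<b<g$, some two nodes of $S$ are not $(a,b)$-twins.
\end{enumerate}
Moreover, if (ii) holds, a double eigenvalue $\lambda_{\pi a/g,\pi b/g}\neq4$ is unreachable (unobservable) if and only if every two nodes of $S$ are $(a,b)$-twins.
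\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:pbh}. For $\theta=\pi a/g$ and $\varphi=\pi b/g$, a nonzero combination of $v_{\theta,\varphi}$ and $v_{\varphi,\theta}$ vanishes on $S$ if and only if
\begin{equation}\label{eq:minor}
c_\theta(x)c_\varphi(y)c_\varphi(x')c_\theta(y')=c_\varphi(x)c_\theta(y)c_\theta(x')c_\varphi(y')
\end{equation}
for every two nodes of $S$. The two sides are the products of $\cos(\pi u/2g)$ over the two lists \eqref{eq:lists}. So twins satisfy \eqref{eq:minor}, and (iii) is necessary. Condition (ii) is necessary by Lemma~\ref{lem:graph}. If (i) fails, then $v_{\pi/p,\pi/q}$ vanishes on $S$ by (F1), where $\pi/0$ is to be read as $0$.

Conversely, assume (ii). The eigenvalue $4$ is then not unreachable. Suppose that a nonzero eigenvector $\alpha v_{\theta,\varphi}+\beta v_{\varphi,\theta}$ of a double eigenvalue vanishes on $S$, and take two nodes of $S$. If both sides of \eqref{eq:minor} are zero, the nodes are twins. Otherwise $\alpha\beta\ne0$, and we claim that the two sides have the same factors up to sign and order.

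If $\theta$ and $\varphi$ are both nodal, the claim is Proposition~\ref{prop:four}. If not, Proposition~\ref{prop:rigid} gives $|\alpha|=|\beta|$, and the claim follows from Lemma~\ref{lem:two} applied at each of the two nodes. Thus $u_k=\pm w_k+2g\ell_k$ after reordering. The sum of the $\ell_k$ is even, because the products are equal and nonzero. So the nodes are twins. This proves the last statement, and shows that under (ii) and (iii) no double eigenvalue is unreachable.

By Proposition~\ref{prop:eig}, every remaining eigenvector is a multiple of some $v_{\theta,\varphi}$. Let $p$ be a prime factor of $D_\theta$ if $\theta$ is nodal, and let $p=0$ otherwise. Choose $q$ from $\varphi$ in the same way. By (F1), $v_{\theta,\varphi}$ is nonzero at the node given by (i).
\end{proof}

\begin{remark}[Scope of the theorem]\label{rmk:scope}
For $n=1$ the grid is an arbitrary path, (ii) and (iii) hold trivially, and (i) is the criterion of \cite{PN}. Some restriction on the sides is needed. The $3\times2$ grid has the double eigenvalue $\lambda_{2\pi/3,0}=\lambda_{\pi/3,\pi/2}=3$. It is therefore unreachable from a corner, although a corner satisfies (i)--(iii).
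\end{remark}

A path whose length is a power of two is reachable from every node \cite{PN}. The next corollary is the counterpart for grids.

\begin{corollary}[Powers of two]\label{cor:two}
An admissible grid with $g=2^k\geq8$ is reachable (observable) from $S$ if and only if (i) and (ii) hold. If $m,n\geq8$ are powers of two, (ii) alone is necessary and sufficient. In that case the inclusion-minimal reachable sets are the bases of a matroid, and each has $g-1$ nodes.
\end{corollary}

\begin{proof}
We show that under (ii) no double eigenvalue is unreachable. Suppose that $\alpha v_{\theta,\varphi}+\beta v_{\varphi,\theta}\neq0$ vanishes on $S$. No angle in $\Theta_g$ is nodal, so $\alpha\beta\neq0$, and $\alpha=\pm\beta$ by Proposition~\ref{prop:rigid}. Odd labels are coprime to $2g$, so $|c_\theta(x)|\neq|c_\varphi(x)|$. By Lemma~\ref{lem:two}, every node of $S$ has $x\equiv\pm y\pmod{2N}$, where $N=\max(D_\theta,D_\varphi)$.

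If $N\geq4$, the even one of $s,t$ is always divisible by $4$. If $N=2$, then $\cos(\pi x/4)=\pm\cos(\pi y/4)$ on $S$ with a fixed sign, so the even one of $s,t$ is constant modulo $4$. In either case the vertex $2$ or the vertex $4$ of $\Gamma(S)$ is isolated, against (ii).

If $m,n$ are powers of two, (i) only says that $S$ is nonempty. Condition (ii) says that the evaluations at the nodes of $S$ span the dual of $\ker(L-4I)$, which gives the matroid.
\end{proof}

In particular, when $m,n\geq 8$ are powers of two, the greedy algorithm finds a cheapest reachable set for any nonnegative node costs.

\begin{corollary}[Prime common divisor]\label{cor:prime}
An admissible grid with $g=p\geq5$ prime is reachable (observable) from $S$ if and only if (i) and (ii) hold and
\[
I(x,y)=\big(x^2-y^2,\ x^2y^2(x^2-y^2)\big)\bmod p
\]
takes at least two values on the nodes of $S$ with $p\nmid xy$. For $m=n=p$, condition (i) can be omitted.
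\end{corollary}

\begin{proof}
Suppose that $I$ takes at most one value on these nodes. Let $\theta=\pi/p$ and $\varphi=\pi b/p$, with $b$ odd and $1<b<p$. Both $v_{\theta,\varphi}$ and $v_{\varphi,\theta}$ vanish where $p\mid xy$. For $p\nmid x$, the ratio $r(x)=c_\theta(x)/c_\varphi(x)$ depends only on $x^2$ modulo $p$. To prove unreachability it suffices to choose $b$ so that $r(x)/r(y)$ is constant on the nodes of $S$ with $p\nmid xy$.

If $x^2\equiv y^2$ at all of them, any $b$ works. Otherwise $x^2$ and $-y^2$ have constant sum and product, so $(x^2,y^2)$ is always $(x_0^2,y_0^2)$ or $(-y_0^2,-x_0^2)$ modulo $p$, for a fixed node $(x_0,y_0)$. If only the first value occurs, any $b$ works. If the second occurs, $-1$ is a square and we choose $b$ with $b^2\equiv-1\pmod p$. Then $b^2\equiv2p-1\pmod{4p}$, so $r(bx)=-1/r(x)$. Hence $r(by_0)/r(bx_0)=r(x_0)/r(y_0)$, as required.

For the converse it suffices to show that $(a,b)$-twins with $p\nmid xyx'y'$ have the same value of $I$. Write $\sim$ for congruence up to sign modulo $2p$. No entry of \eqref{eq:lists} is $\sim p$, so the two lists agree under $\sim$. Also $aw\not\sim bw$ for each of the four labels $w$.

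Suppose that one of $by,bx'$ is matched with one of $bx,by'$. The two labels involved then agree, and after cancelling their entries so do the other two. Thus $x\sim y$ and $x'\sim y'$, or $x\sim x'$ and $y\sim y'$, and the values of $I$ agree. Otherwise
\[
bx\sim ay',\qquad by'\sim ax,\qquad by\sim ax'.
\]
Then $a\neq0$, $a\equiv b\pmod 2$ and $a^2\equiv\pm b^2\pmod p$. The plus sign would give $a+b=p$, which the parity excludes. So $(x'^2,y'^2)\equiv(-y^2,-x^2)\pmod p$, and the values of $I$ agree again.

Finally, for $m=n=p$ any node with $p\nmid xy$ gives (i).
\end{proof}

\subsection{Examples}
In these examples nodes are written as $(i,j)$.

On the $8\times8$ grid, the nodes $(1,2)$, $(1,3)$, $(2,3)$, $(2,4)$, $(2,5)$, $(3,5)$ give the negative edges $\{1,2\}$, $\{2,3\}$, $\{1,4\}$, $\{2,5\}$, $\{3,6\}$, $\{2,7\}$. These form a tree on $1,\dots,7$, which is a free component. Adding $(4,4)$ joins the tree to $0$, and adding $(2,1)$ creates a negative cycle of length two. By Corollary~\ref{cor:two}, either choice makes the grid reachable. Adding $(1,4)$ instead creates a positive cycle, and the grid stays unreachable.

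On the $13\times13$ grid, let $S$ consist of the central row, the central column and the node $(1,2)$. The row and the column join each vertex $k\neq0$ to $13-k$ by edges of both signs, so (ii) holds. By Corollary~\ref{cor:prime}, adding $(2,1)$ makes the grid reachable. Adding $(6,3)$ instead does not, because the labels $(1,3)$ and $(11,5)$ give the same value of $I$. No symmetry of the grid relates these two nodes.

\section{Conclusions}
We have described all reachable (observable) sets of the $m\times n$ grid when $3\nmid mn$ or one side is coprime to $210$, using only congruences and the components of a signed graph. The remaining grids can have additional eigenvalue coincidences and additional identities among products of cosines. They remain to be treated, as do cylinders, tori and higher-dimensional grids with multiple eigenvalues.

\appendix[Proof of Proposition~\ref{prop:four}]

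The use of primitive characters below is classical. It underlies the description of all multiplicative relations among the numbers $1-\xi$ \cite{Bass}, and Koblitz and Rohrlich \cite{KR} used odd characters for a related problem on short relations. Equalities of cross-ratios of roots of unity, which are particular identities with four factors on each side, are studied in \cite{Fu}.

All roots of unity in this appendix have order coprime to $6$. To each $\xi\neq1$ we attach a symbol $[\xi]=[\xi^{-1}]$. A \emph{relation} is an integer combination $\Sigma=\sum n_\xi[\xi]$ with $\prod|1-\xi|^{n_\xi}=1$. Its terms are counted with multiplicity, after cancellation. We call $\Sigma$ \emph{short} if it has at most eight terms and, for each sign, at most five terms, of which at most four have order divisible by $5$. A \emph{top order} of $\Sigma\ne0$ is an order that occurs in it and is maximal for divisibility.

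For a prime $p\geq5$ and $\eta\ne1$ of order coprime to $p$, let $F_p(\eta)=\sum_{k=1}^{p-1}[\zeta_p^k\eta]$. Since $\prod_{k=0}^{p-1}(1-\zeta_p^k\eta)=1-\eta^p$, the substitution
\begin{equation}\label{eq:dist}
F_p(\eta)\longrightarrow[\eta^p]-[\eta]
\end{equation}
turns relations into relations.

\begin{lemmaA}
Let $M$ be a top order of a nonzero short relation, and let $\Sigma_M$ be its part of order $M$. Then one of the following holds:
\begin{itemize}
\item[(a)] $M=5M'$ with $M'>1$ coprime to $5$, and $\Sigma_M$ is an integer combination of sums $F_5(\eta)$;
\item[(b)] $M=35$ and $\Sigma_M=F_7(\omega)-\sum_{[\eta]\in J}F_5(\eta)$, where $\omega$ has order $5$ and $J$ consists of one or two of the three symbols of order $7$. In this case $\Sigma_M$ has four terms of one sign and two of the other.
\end{itemize}
\end{lemmaA}

\begin{proof}
For $u\in U=(\Z/M)^*$, let $f(u)$ be the coefficient of $[\zeta_M^u]$. Then $f$ is even, $f\neq0$ and $\sum|f|\le16$.

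\emph{Step 1: characters.} Let $\chi$ be an even primitive character modulo $M$. Apply to the relation every automorphism $\xi\mapsto\xi^k$ of a cyclotomic field containing its terms, take logarithms, multiply by $\chi(k)$ and sum. A term whose order is not a multiple of $M$ contributes zero, because $\chi$ is nontrivial on the automorphisms that fix it. By Lemma~\ref{lem:cyc}(iii) we obtain $\sum_uf(u)\bar\chi(u)=0$. For odd $\chi$ this holds because $f$ is even. So $f$ is a combination of imprimitive characters.

If $M$ were prime, $f$ would be constant. By Lemma~\ref{lem:cyc}(i), only the terms of order $M$ would have nonzero valuation above $M$, and this would force $f=0$. Hence $M$ is composite.

Write $U=\prod_{p\mid M}U_p$ by the Chinese remainder theorem. Let $K_p\subset U_p$ be the kernel of reduction modulo $M/p$. It has $p$ elements if $p^2\mid M$, and $p-1$ otherwise. Every imprimitive character is trivial on some $K_p$. Therefore, for all $u\in U$ and $z_p\in K_p$,
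\begin{equation}\label{eq:cube}
\sum_{T}(-1)^{|T|}f\Big(u\prod_{p\in T}z_p\Big)=0,
\end{equation}
where $T$ ranges over all sets of prime factors of $M$.

\emph{Step 2: primes $p\geq11$.} We claim that every coset of $K_p$ in $U_p$ contains an element that is not the $p$-coordinate of a point of the support of $f$. If $p^2\mid M$, the coset is disjoint from its negative, so at most $8<p$ of its elements occur as such coordinates.

Now let $p^2\nmid M$, and suppose that all $p-1\geq10$ coordinates occur. The support has at most $16$ points, so some point $u$ is the only one with its $p$-coordinate. The same then holds for $-u$. Apply \eqref{eq:cube} with $z_p=-1$ and with $z_q\neq\pm1$ for the other prime factors $q$, of which there is at least one. The only nonzero term is $f(u)$, which is impossible. This proves the claim.

Given $u$, we can thus choose each $z_p$ with $p\geq11$ so that all terms of \eqref{eq:cube} with $p\in T$ vanish. Hence \eqref{eq:cube} remains true when $T$ is restricted to subsets of $\{5,7\}$.

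\emph{Step 3: the primes $5$ and $7$.} If neither divides $M$, we get $f=0$. If only $7$ does, $f$ is constant on the cosets of $K_7$. Since $-1\notin K_7$, this gives six terms of the same sign. Both cases are impossible, so $5\mid M$. If $7\nmid M$, then $f$ is constant on the cosets of $K_5$.

Let $35\mid M$. On a coset of $K_5K_7$, view $f$ as a matrix with rows indexed by $K_5$ and columns indexed by $K_7$. It has at least four rows and six columns, and any two rows differ by a constant.

If $M\neq35$, the entries are coefficients of distinct symbols. Two unequal rows account for at least six terms, so there cannot be two disjoint pairs of unequal rows. Hence all rows but at most one coincide. Suppose that there is an exceptional row. A column in which the common row is nonzero accounts for at least three terms, and any other column for at least one. So there is at most one column of the first kind. The exceptional row then has five equal nonzero entries, which shortness forbids. Thus all rows are equal.

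If $M=35$, the rows indexed by $k$ and $-k$ have the same sum because $f$ is even, so they are equal. The symbols correspond to the twelve entries of rows $1$ and $2$, whose columns form three equal pairs. Suppose that these two rows differ by $c\neq0$. Then there are at least $6|c|$ terms, so $|c|=1$. Each pair of columns now accounts for either two or at least six terms, hence for exactly two. Every column therefore has entries $1,0$ or $0,-1$, with the larger entry always in the same row. Both kinds occur, since otherwise six terms would have the same sign. This is (b).

In all other cases $f$ is constant on the cosets of $K_5$. Since $-1\notin K_5$, shortness gives $|K_5|=4$, and (a) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:four}]
Suppose that the short relation $\Sigma=\sum_k[\xi_k]-\sum_k[\eta_k]$ is nonzero, and apply Lemma A to a top order.

In case (b) there are at most two terms outside $\Sigma_{35}$, and they have the same sign. Apply \eqref{eq:dist} to $F_7(\omega)$ and to each $F_5(\eta)$. The result is a short relation. It is nonzero, because the outside terms cannot cancel both $[\omega^7]$ and $-[\omega]$. It has at most two terms of composite order, which contradicts Lemma A.

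In case (a), after exchanging the two sides if necessary, $\sum_k[\xi_k]=F_5(\eta)$. Then
\[
[\eta^5]-[\eta]-\sum_k[\eta_k]
\]
is a short relation, and it is nonzero because its coefficients sum to $-4$. It has only one positive term, so it falls under case (a) of Lemma A. Hence $\sum_k[\eta_k]=F_5(\eta')$ for some $\eta'$.

Now $[\eta^5]-[\eta]-[\eta'^5]+[\eta']$ is a short relation with no order divisible by $5$, so it is zero by Lemma A. We have $[\eta^5]\neq[\eta]$, since the order of $\eta$ divides neither $4$ nor $6$. Therefore $[\eta]=[\eta']$ and $\Sigma=0$, a contradiction.
\end{proof}

\end{document}
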